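\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qq}{\operatorname{q}}
\newcommand{\scal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\pj}[1]{\mathrm{P}_{#1}}
\newcommand{\cp}[1]{\mathrm{Q}_{#1}}
\newcommand{\Gx}{\Gamma_0(X)}
\newcommand{\Fm}{\mathcal{F}(X)}
\newcommand{\Pm}{\mathcal{P}(X)}
\newcommand{\Cm}{\mathcal{C}(X)}
\newcommand{\Qm}{\mathcal{Q}(X)}
\newcommand{\Km}{\mathcal{K}(X)}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
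\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\allowdisplaybreaks
\begin{document}

\title{The resolvent order beyond proximal mappings:\\
sharp transitivity and Zarantonello's order for convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bartz, Bauschke and Wang proved that the resolvent order is transitive on
proximal mappings, but not on firmly nonexpansive mappings. We extend their
theorem to chains whose endpoints need not be proximal. For instance, one
projector onto a convex cone, placed anywhere in a chain of arbitrary firmly
nonexpansive mappings, makes the endpoints comparable. For five natural classes
of mappings and every Hilbert space, we determine exactly which assignments of
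classes to the positions of a chain guarantee transitivity. The key step is that
a firmly nonexpansive mapping $T$ lies below the projector $\pj{D}$ onto an
arbitrary closed convex set if and only if $T\pj{D}=T$. This also extends the
agreement of the resolvent order with Zarantonello's order from cones to convex
sets.
\end{abstract}

{\small
\noindent
{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09, 06A06; Secondary 26B25, 52A05, 52A41.

\noindent
{\bfseries Keywords:}
Bregman distance, firmly nonexpansive mapping, Minkowski summand, partial sum
property, projector, proximal mapping, resolvent order, transitivity,
Zarantonello's order.
}

\section{Introduction}

Our setting is that
\begin{equation}
X\text{ is a real Hilbert space},
\end{equation}
whose inner product and norm are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$.
Put $\qq:=\tfrac12\|\cdot\|^2$, and let $\Gx$ consist of the proper lower
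semicontinuous convex functions on $X$. A mapping $T\colon X\to X$ is
\emph{monotone} if $\scal{x-y}{Tx-Ty}\ge0$ for all $x,y$, and
\emph{firmly nonexpansive} if
\begin{equation}
(\forall x,y\in X)\quad \scal{x-y}{Tx-Ty}\ge\|Tx-Ty\|^2.
\end{equation}
The firmly nonexpansive mappings form the set $\Fm$. By Minty's theorem
\cite{Minty}, they are the resolvents of the maximally monotone operators.
The subset $\Pm$ consists of the \emph{proximal mappings}
$\pj{f}:=(\Id+\partial f)^{-1}$, where $f\in\Gx$.
A nonempty closed convex set $C\subseteq X$ gives rise to two proximal mappings:
the \emph{projector} $\pj{C}$, and the \emph{co-projector}
\begin{equation}
\cp{C}:=\Id-\pj{C},
\end{equation}
which is the proximal mapping of the support function
$\sigma_C:=\sup\scal{C}{\cdot}$. A projector onto a closed convex cone is
also a co-projector.

Bartz, Bauschke and Wang \cite{BBW} defined the \emph{resolvent order} on
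$\Fm$ by
\begin{equation}
T_1\preceq T_2\quad:\Leftrightarrow\quad T_2-T_1\in\Fm.
\end{equation}
Their central result, from which their partial orders are derived, is that
$\preceq$ is transitive on $\Pm$ \cite[Theorem~3.6]{BBW}. Transitivity fails on
$\mathcal F(\RR^2)$ \cite[Example~4.5]{BBW}. They also showed
\cite[Lemma~5.3]{BBW} that, for closed convex \emph{cones} $C$ and $D$, the
relation $\pj{C}\preceq\pj{D}$ coincides with Zarantonello's relation
$\pj{C}\pj{D}=\pj{C}$ from \cite{Zara}. Their proof of transitivity applies the
Baillon--Haddad theorem \cite{BH} to the difference of the endpoints of a chain.
It thus covers all chains with two proximal endpoints, but it needs that
difference to be a gradient. Later work on sums of proximal mappings
\cite{Comb} and of projectors \cite{BBuiW} also concerns gradients.

\emph{Our aim is to remove the assumption that the endpoints are proximal.
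We prove that a chain $T_1\preceq T_2\preceq\cdots\preceq T_n$ in $\Fm$
satisfies $T_1\preceq T_n$ whenever both of the following hold:}
\begin{align}
&\text{\emph{$T_1$ is a proximal mapping, or some $T_i$ is a projector;}}
\tag{L}\label{L}\\
&\text{\emph{$T_n$ is a proximal mapping, or some $T_j$ is a co-projector.}}
\tag{U}\label{U}
\end{align}
Taking the first alternative in both conditions recovers the theorem of
\cite{BBW}. In the other three combinations, one or both endpoints are
arbitrary resolvents. When $\dim X\ge3$, the result is optimal among all
hypotheses that require each $T_k$ to be a projector onto a cone, a projector,
a co-projector, a proximal mapping, or merely firmly nonexpansive.
We also obtain the exact answer when $\dim X\le2$.

Section~\ref{s:aux} contains the tools, among them a variant of a known
comparison principle for convex functions. Section~\ref{s:proj} describes all
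firmly nonexpansive mappings below a projector. The transitivity theorem
(Theorem~\ref{t:main}) and a partial sum property are proved in
Section~\ref{s:main}, and sharpness (Theorem~\ref{t:sharp}) in
Section~\ref{s:sharp}. Section~\ref{s:Z} returns to Zarantonello's order.
Unexplained notation is that of \cite{BC}.

\section{Auxiliary results}
\label{s:aux}

From now on, $C$ and $D$ denote nonempty closed convex subsets of $X$.

\begin{fact}
\label{f:fne}
For $T\colon X\to X$, we have
$T\in\Fm$ $\Leftrightarrow$ $\Id-T\in\Fm$ $\Leftrightarrow$ $2T-\Id$ is
nonexpansive. In particular, $\Fm$ is convex.
\end{fact}
\begin{proof}
This is in \cite[Chapter~4]{BC}.
\end{proof}

\begin{fact}
\label{f:prox}
{\rm\textbf{(Moreau)}}
A mapping $P\colon X\to X$ is proximal if and only if it is nonexpansive and is
the gradient of a Fr\'echet differentiable convex function. The set $\Pm$ is a
convex subset of $\Fm$, and it is stable under $P\mapsto\Id-P$.
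If $K$ is a nonempty closed convex cone with polar cone $K^\ominus$, then
$\pj{K}=\cp{K^\ominus}$.
\end{fact}
\begin{proof}
See \cite{Moreau} or \cite{BC}.
\end{proof}

\begin{fact}
\label{f:proj}
For $p$ and $u$ in $X$,
\begin{equation}
\label{e:normal}
p\in\partial\sigma_D(u)
\;\Leftrightarrow\;
\big[\,p\in D\text{ and }\sigma_D(u)=\scal{p}{u}\big]
\;\Leftrightarrow\;
(\forall t\ge0)\;\pj{D}(p+tu)=p.
\end{equation}
These conditions hold for $(p,u)=(\pj{D}x,\cp{D}x)$, whatever $x\in X$.
Moreover, $\pj{D}$ is the gradient of
\begin{equation}
\label{e:potential}
\qq-\tfrac12d_D^2\colon z\mapsto\max_{d\in D}\big(\scal{z}{d}-\qq(d)\big),
\end{equation}
where $d_D$ is the distance to $D$, and the maximum is attained at $d=\pj{D}z$.
\end{fact}
\begin{proof}
These are the projection theorem and the formula
$\nabla\tfrac12d_D^2=\cp{D}$; see \cite[Chapters~3, 12 and~16]{BC}.
\end{proof}

\begin{lemma}
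\label{l:fibre}
Let $T\in\Fm$ and $G\colon X\to X$ be such that $G-T$ is monotone.
If $Gx=Gy$, then $Tx=Ty$.
\end{lemma}
\begin{proof}
We have $\|Tx-Ty\|^2\le\scal{x-y}{Tx-Ty}\le\scal{x-y}{Gx-Gy}=0$.
\end{proof}

\begin{lemma}
\label{l:mono}
Let $M\colon X\to X$ be monotone.
\begin{enumerate}
\item\label{l:monoi}
If $M\pj{D}=M$ and $p\in\partial\sigma_D(u)$, then
$\scal{Mz}{u}\le\scal{Mp}{u}$ for all $z\in X$.
\item\label{l:monoii}
If $M$ vanishes on $D$, and if $r\in X$ satisfies $\scal{r}{\cp{D}z}\le0$ for all
$z\in X$, then $\scal{r}{Mx}\le0$ for all $x\in X$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:monoi}: By \eqref{e:normal}, $M(p+tu)=Mp$ for $t>0$. Hence
$\scal{Mp-Mz}{p+tu-z}\ge0$. Divide by $t$ and let $t\to+\infty$.

\ref{l:monoii}: Take $d\in D$ and $t>0$, and put $z:=d+tr$. Then
\[
\|\cp{D}z\|^2=\scal{d-\pj{D}z}{\cp{D}z}+t\scal{r}{\cp{D}z}\le0,
\]
so $z\in D$ and $Mz=0$. Monotonicity gives $\scal{Mx}{x-d-tr}\ge0$.
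Again divide by $t$ and let $t\to+\infty$.
\end{proof}

The next lemma rests on the principle that an inequality between the slopes of
two convex functions can be integrated along a descent trajectory. This idea
comes from Boulmezaoud, Cieutat and Daniilidis \cite{BCD} and from P\'erez-Aros,
Salas and Vilches \cite{PSV}; Vilches \cite{Vilches} applied it to proximal
mappings. We give a direct proof of the form we need.

\begin{lemma}
\label{l:compare}
{\rm\textbf{(comparison)}}
Let $\varphi,\psi\in\Gx$, and let $N\colon\ran\partial\psi\to X$ be a
nonexpansive mapping such that $N(\partial\psi(z))\subseteq\partial\varphi(z)$
for all $z\in X$. If $p\in\partial\psi(x)$ and $v\in\partial\psi(y)$, then
\begin{equation}
\varphi(x)-\varphi(y)-\scal{Nv}{x-y}\le\psi(x)-\psi(y)-\scal{v}{x-y}.
\end{equation}
\end{lemma}
\begin{proof}
Replace $\psi$ by $\psi(\cdot+y)-\psi(y)-\scal{v}{\cdot}$, $\varphi$ by
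$\varphi(\cdot+y)-\varphi(y)-\scal{Nv}{\cdot}$, $N$ by $N(\cdot+v)-Nv$, and
$(x,p)$ by $(x-y,p-v)$. This preserves the hypotheses, so we may assume that
$y=v=Nv=0$ and $\varphi(0)=\psi(0)=0$. Then $\psi\ge0$, and we must show that
$\varphi(x)\le\psi(x)$.

Fix $\varepsilon>0$ and $\tau>0$, and put
$\psi_\varepsilon:=\psi+\varepsilon\qq$. Set $x_0:=x$, $p_0:=p$ and
$x_{k+1}:=\pj{\tau\psi_\varepsilon}x_k$. There are
$p_k\in\partial\psi(x_k)$ such that the vectors
$w_k:=p_k+\varepsilon x_k\in\partial\psi_\varepsilon(x_k)$ satisfy
$x_k-x_{k+1}=\tau w_{k+1}$ for all $k\ge0$. As $0\in\partial\psi(0)$, we have
$\scal{p_k}{x_k}\ge0$, and therefore
\begin{equation}
\label{e:w}
\|Np_k\|\le\|p_k\|\le\|w_k\|
\quad\text{and}\quad
\varepsilon\|x_k\|\le\|w_k\|.
\end{equation}
The subgradient inequality gives
$\psi_\varepsilon(x_k)-\psi_\varepsilon(x_{k+1})\ge\tau\|w_{k+1}\|^2$.
Since $\psi_\varepsilon\ge0$, it follows that
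\begin{equation}
\label{e:sum}
\tau\sum_{k\ge1}\|w_k\|^2\le\psi_\varepsilon(x)<+\infty.
\end{equation}
From $Np_k\in\partial\varphi(x_k)$ and \eqref{e:w}, we obtain
\begin{subequations}
\begin{align}
\varphi(x_k)-\varphi(x_{k+1})&\le\tau\scal{Np_k}{w_{k+1}}
\le\tfrac{\tau}{2}\big(\|w_k\|^2+\|w_{k+1}\|^2\big),\label{e:step}\\
\varphi(x_m)&\le\scal{Np_m}{x_m}\le\|w_m\|^2/\varepsilon\to0
\quad(m\to\infty).\label{e:tail}
\end{align}
\end{subequations}
Sum \eqref{e:step} over $0\le k<m$ and let $m\to\infty$. By \eqref{e:sum} and
\eqref{e:tail},
\[
\varphi(x)\le\tfrac{\tau}{2}\|p+\varepsilon x\|^2+\psi(x)+\varepsilon\qq(x).
\]
Now let $\tau\to0^+$ and $\varepsilon\to0^+$.
\end{proof}

\section{The resolvent order below a projector}
\label{s:proj}

If $P=\nabla\psi\in\Pm$, then the Bregman distance of $\psi$ is
\begin{equation}
\label{e:bregman}
\Delta_P(z,y):=\psi(z)-\psi(y)-\scal{Py}{z-y}
=\int_0^1\scal{P(y+t(z-y))-Py}{z-y}\,dt.
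\end{equation}
We use it to define a relation that is stronger than $\preceq$ and that can be
added. Related bounds of an operator by Bregman distances occur in the analysis
of splitting and extragradient methods \cite{BuiC,CST}.

\begin{definition}
{\rm\textbf{(domination)}}
For $T\colon X\to X$ and $P\in\Pm$, we write $T\sqsubseteq P$ if
\begin{equation}
\label{e:dom}
(\forall x,y,z,w\in X)\quad
\scal{Tx-Ty}{z-w}\le\Delta_P(z,y)+\Delta_P(w,x).
\end{equation}
\end{definition}

\begin{lemma}
\label{l:dom}
Let $P,P_1,\ldots,P_m\in\Pm$, and let $T,T_1,\ldots,T_m$ map $X$ to $X$.
\begin{enumerate}
\item\label{l:domi}
$0\sqsubseteq P$ and $P\sqsubseteq P$.
\item\label{l:domii}
If $T_k\sqsubseteq P_k$ for every $k$, and $P-\sum_kP_k$ is monotone, then
$\sum_kT_k\sqsubseteq P$.
\item\label{l:domiii}
$T\sqsubseteq\Id$ $\Leftrightarrow$ $T\in\Fm$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:domi}: Use $\Delta_P\ge0$ and the identity
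\[
\scal{Px-Py}{z-w}=\Delta_P(z,y)+\Delta_P(w,x)-\Delta_P(z,x)-\Delta_P(w,y).
\]
\ref{l:domii}: The integral in \eqref{e:bregman} shows that
$\sum_k\Delta_{P_k}\le\Delta_P$. Add the inequalities \eqref{e:dom}.

\ref{l:domiii}: Put $u:=Tx-Ty$. The maximum of
$\scal{u}{z-w}-\qq(z-y)-\qq(w-x)$ over $(z,w)$ is attained at $(y+u,x-u)$ and
equals $\|u\|^2-\scal{u}{x-y}$.
\end{proof}

For proximal mappings, $P_1\preceq P_2$ holds as soon as $P_2-P_1$ is monotone
\cite[Corollary~2.6]{BBW}. If the larger mapping is a projector, then the smaller
one need not be proximal.

\begin{theorem}
\label{t:proj}
{\rm\textbf{(mappings below a projector)}}
For $T\in\Fm$, the following statements are equivalent:
\begin{enumerate}
\item\label{t:i} $T\preceq\pj{D}$.
\item\label{t:ii} $\pj{D}-T$ is monotone.
\item\label{t:iii} $T\pj{D}=T$.
\item\label{t:iv} For all $x,y\in X$,
\begin{equation}
\label{e:iv}
\pj{D}y+Tx-Ty\in D
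\quad\text{and}\quad
\|Tx-Ty\|^2\le\scal{Tx-Ty}{\pj{D}x-\pj{D}y}.
\end{equation}
\item\label{t:v} $T\sqsubseteq\pj{D}$.
\end{enumerate}
\end{theorem}
\begin{proof}
``\ref{t:i}$\Rightarrow$\ref{t:ii}'': Members of $\Fm$ are monotone.

``\ref{t:ii}$\Rightarrow$\ref{t:iii}'': Apply Lemma~\ref{l:fibre} with
$G=\pj{D}$ and $y=\pj{D}x$.

``\ref{t:iii}$\Rightarrow$\ref{t:iv}'': The inequality in \eqref{e:iv} is the
firm nonexpansiveness of $T$ at the points $\pj{D}x$ and $\pj{D}y$.
For the inclusion, put $\psi:=\sigma_D$ and $\varphi:=\sup\scal{\ran T}{\cdot}$.
Both functions lie in $\Gx$ and vanish at $0$. If $p\in\partial\psi(u)$, then
Lemma~\ref{l:mono}\ref{l:monoi} gives $\varphi(u)=\scal{Tp}{u}$. Since
$\varphi\ge\scal{Tp}{\cdot}$, this yields $Tp\in\partial\varphi(u)$.
Thus Lemma~\ref{l:compare} applies with $N=T|_D$.

Now put $z:=\pj{D}y+Tx-Ty$ and $u:=\cp{D}z$. Then $\pj{D}z\in\partial\psi(u)$,
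$\pj{D}y\in\partial\psi(0)$ and $T\pj{D}y=Ty$. Lemma~\ref{l:compare}, applied at
the points $u$ and $0$, gives the second inequality in
\[
\scal{Tx-Ty}{u}\le\varphi(u)-\scal{Ty}{u}
\le\psi(u)-\scal{\pj{D}y}{u}=\scal{\pj{D}z-\pj{D}y}{u}.
\]
Hence $\|u\|^2=\scal{z-\pj{D}z}{u}\le0$, that is, $z\in D$.

``\ref{t:iv}$\Rightarrow$\ref{t:v}'': By \eqref{e:potential}, every $h\in X$
with $\pj{D}y+h\in D$ satisfies
\begin{equation}
\label{e:lower}
\Delta_{\pj{D}}(z,y)
=\max_{d\in D}\big(\scal{z}{d}-\qq(d)\big)-\scal{z}{\pj{D}y}+\qq(\pj{D}y)
\ge\scal{z-\pj{D}y}{h}-\qq(h).
\end{equation}
Take $h:=Tx-Ty$. By \eqref{e:iv}, both $\pj{D}y+h$ and $\pj{D}x-h$ lie in $D$.
Using \eqref{e:lower} twice, and then the inequality in \eqref{e:iv}, we get
\[
\Delta_{\pj{D}}(z,y)+\Delta_{\pj{D}}(w,x)
\ge\scal{h}{z-w}+\scal{h}{\pj{D}x-\pj{D}y}-\|h\|^2\ge\scal{h}{z-w}.
\]

``\ref{t:v}$\Rightarrow$\ref{t:i}'': By Lemma~\ref{l:dom}, we have
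$T+\cp{D}\sqsubseteq\Id$ and so $T+\cp{D}\in\Fm$. Therefore
$\pj{D}-T=\Id-(T+\cp{D})\in\Fm$.
\end{proof}

There are many nonproximal mappings to which Theorem~\ref{t:proj} applies.

\begin{example}
Let $G\colon X\to X$ be nonexpansive and vanish outside the interior of $D$.
Then $T:=\tfrac12(\pj{D}+G)$ lies in $\Fm$, and $T\preceq\pj{D}$.
If $G$ is not a gradient, then $T\notin\Pm$.
\end{example}
\begin{proof}
Every segment splits into at most three closed subsegments, each contained in
$D$ or disjoint from its interior. On each of them, $2T-\Id=G-\cp{D}$ agrees
with $G$ or with $-\cp{D}$. Hence $2T-\Id$ is nonexpansive and $T\in\Fm$.
If $x\notin D$, then $G$ vanishes at $x$ and at $\pj{D}x$. Thus $T\pj{D}=T$, and
Theorem~\ref{t:proj} applies. The last claim follows from $G=2T-\pj{D}$.
\end{proof}

\section{Transitivity and partial sums}
\label{s:main}

Here is our main result.

\begin{theorem}
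\label{t:main}
{\rm\textbf{(transitivity beyond proximal mappings)}}
Let $T_1,\ldots,T_n\in\Fm$ satisfy $T_1\preceq T_2\preceq\cdots\preceq T_n$ or,
more generally, let every $T_{k+1}-T_k$ be monotone. If \eqref{L} and \eqref{U}
hold, then $T_1\preceq T_n$.
\end{theorem}
\begin{proof}
Note that $T_l-T_k$ is monotone whenever $k\le l$. Put $i:=1$ if $T_1\in\Pm$, and
otherwise choose $i$ so that $T_i$ is a projector. Put $j:=n$ if $T_n\in\Pm$, and
otherwise choose $j$ so that $T_j$ is a co-projector. Set
\[
R:=T_1\in\Fm\quad\text{and}\quad S:=\Id-T_n\in\Fm.
\]
Since $T_n-T_1=\Id-(R+S)$, it suffices to prove that $R+S\in\Fm$.

\emph{Case~1: $i\le j$.}
We have $R\sqsubseteq T_i$, by Lemma~\ref{l:dom}\ref{l:domi} if $T_1\in\Pm$ and
by Theorem~\ref{t:proj} otherwise. In the same way, $S\sqsubseteq\Id-T_j$,
because $(\Id-T_j)-S=T_n-T_j$ is monotone. The mapping
$\Id-T_i-(\Id-T_j)=T_j-T_i$ is monotone as well. Lemma~\ref{l:dom} now gives
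$R+S\sqsubseteq\Id$, that is, $R+S\in\Fm$.

\emph{Case~2: $j<i$.}
Then $i\ne1$ and $j\ne n$, so we can write $T_j=\cp{C}$ and $T_i=\pj{D}$.
The mappings
\[
R':=\cp{C}-R=T_j-T_1\quad\text{and}\quad S':=\cp{D}-S=T_n-T_i
\]
are monotone, and so are
\begin{equation}
\label{e:three}
\pj{D}-R=T_i-T_1,\qquad\pj{C}-S=T_n-T_j,\qquad\pj{D}-\cp{C}=T_i-T_j.
\end{equation}
By Lemma~\ref{l:fibre}, $R$ is constant on $C$ and $S$ is constant on $D$.
Subtracting constants from $R$ and $S$ affects neither these monotonicity
statements nor the desired conclusion. We may therefore assume that $R$ and $R'$
vanish on $C$, and that $S$ and $S'$ vanish on $D$.

Theorem~\ref{t:proj} and \eqref{e:three} give $\cp{C}\pj{D}=\cp{C}$.
Let $x,y\in X$ and $t\ge0$. Apply Lemma~\ref{l:mono}\ref{l:monoi} with
$M=\cp{C}$, $(p,u)=(\pj{D}x,\cp{D}x)$ and $z=\pj{C}y+t\cp{C}y$. As
$\cp{C}z=t\cp{C}y$, we obtain
$t\scal{\cp{C}y}{\cp{D}x}\le\scal{\cp{C}x}{\cp{D}x}$.
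Letting $t\to+\infty$, and also taking $t=0$, we conclude that
\begin{equation}
\label{e:polar}
(\forall x,y\in X)\quad
\scal{\cp{C}y}{\cp{D}x}\le0\quad\text{and}\quad\scal{\cp{C}x}{\cp{D}x}=0.
\end{equation}
Let $L\in\{R,R'\}$ and $M\in\{S,S'\}$. Lemma~\ref{l:mono}\ref{l:monoii} with
$r=\cp{C}y$ shows that $\scal{\cp{C}y}{Mx}\le0$ for all $x,y$. The same lemma,
applied to $L$, the set $C$ and $r=Mx$, then shows that $\scal{Ly}{Mx}\le0$ for
all $x,y$. The four numbers $\scal{Lx}{Mx}$ are thus nonpositive, and their sum
is $\scal{\cp{C}x}{\cp{D}x}=0$. So each of them is zero.

Fix $x,y\in X$ and write $[F,G]:=\scal{Fx-Fy}{Gx-Gy}$. For $L$ and $M$ as above,
\[
[L,M]=-\scal{Lx}{My}-\scal{Ly}{Mx}\ge0.
\]
By \eqref{e:three} and Theorem~\ref{t:proj}\ref{t:iv}, we also have
$[R,\pj{D}-R]\ge0$ and $[S,\pj{C}-S]\ge0$. Finally,
$\Id-R-S=(\pj{D}-R)+S'=(\pj{C}-S)+R'$, whence
\[
[R+S,\Id-R-S]=[R,\pj{D}-R]+[R,S']+[S,\pj{C}-S]+[R',S]\ge0.
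\]
This says that $R+S\in\Fm$.
\end{proof}

\begin{corollary}
Let $T_1\preceq T_2\preceq T_3$ in $\Fm$. Each of the following conditions
implies $T_1\preceq T_3$:
\begin{enumerate}
\item One of $T_1,T_2,T_3$ is the projector onto a closed convex cone.
\item $T_3$ is a projector, or $T_1$ is a co-projector.
\item $T_2$ is a projector and $T_3\in\Pm$.
\item $T_2$ is a co-projector and $T_1\in\Pm$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Fact~\ref{f:prox}, each condition implies \eqref{L} and \eqref{U}.
\end{proof}

Partial sums of a partition of the identity in $\Fm$ are firmly nonexpansive if
there are only three terms \cite[Lemma~4.1]{BBW}, or if all terms are proximal
\cite[Theorem~4.2]{BBW}. Both statements are special cases of the next one.

\begin{corollary}
{\rm\textbf{(partial sum property)}}
Let $T_1,\ldots,T_n\in\Fm$ have sum $\Id$. Suppose that the terms can be
partitioned into blocks, each of which is either a single proximal mapping or
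consists of at most three terms whose sum is a projector. Then
$\sum_{k\in I}T_k\in\Fm$ for every $I\subseteq\{1,\ldots,n\}$.
\end{corollary}
\begin{proof}
Consider a block with sum $P$, and let $T$ be the sum of its terms with index in
$I$. If $T\in\{0,P\}$, then $T\sqsubseteq P$. Otherwise $P$ is a projector, and
$T\in\{T_k,P-T_k\}$ for a term $T_k$ of the block. Since $P-T_k$ is monotone,
Theorem~\ref{t:proj} gives $T_k\sqsubseteq P$ and $P-T_k\in\Fm$. A second
application gives $P-T_k\sqsubseteq P$. So $T\sqsubseteq P$ in all cases.
Sum over the blocks and use Lemma~\ref{l:dom}.
\end{proof}

Blocks of four terms cannot be allowed, by \cite[Example~4.4]{BBW}.

\section{Sharpness of the transitivity theorem}
\label{s:sharp}

We use a standard consequence of Rademacher's theorem \cite{EG} and
mollification: a Lipschitz mapping $N\colon\RR^d\to\RR^d$ is nonexpansive if and
only if $\|N'(x)\|\le1$ almost everywhere, and then this bound holds at every
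point of differentiability. Here $\|\cdot\|$ is the operator norm.
By Fact~\ref{f:fne}, a Lipschitz mapping $T$ is thus firmly nonexpansive if and
only if $T'(x)$ is firmly nonexpansive for almost every $x$.

Our counterexamples are local perturbations, made with the usual logarithmic
cutoff.

\begin{lemma}
\label{l:perturb}
Let $X=\RR^d$, let $P\in\Fm$ be continuously differentiable near $x_0$, and put
$B:=P'(x_0)$. Let $M$ be a matrix with $\|2M-\Id\|<1$ and $\|2(M-B)-\Id\|<1$.
Then there is $T\in\Fm$ such that $P\preceq T$ and $T'(x_0)=M$.
\end{lemma}
\begin{proof}
Put $K:=2M-\Id-B$, and choose $\delta>0$ with $\|K\pm B\|\le1-2\delta$.
By convexity of the norm, $\|K\|\le1$ and $\|B\|\le1-2\delta$, and hence
$\|sK\pm B\|\le1-2\delta$ for $s\in[0,1]$. Choose $r>0$ such that $P'(x)$ exists
and $\|P'(x)-B\|\le\delta$ whenever $\|x-x_0\|<r$. Define $g(0):=1$,
\[
g(t):=\min\big\{1,\max\{0,\delta\ln(r/t)\}\big\}\quad(t>0),
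\qquad
Gx:=g(\|x-x_0\|)\,K(x-x_0).
\]
Then $G$ is Lipschitz, it vanishes for $\|x-x_0\|\ge r$, and $G'(x_0)=K$.
Since $t|g'(t)|\le\delta$ except at two values of $t$, we have
$\|G'(x)-g(\|x-x_0\|)K\|\le\delta$ almost everywhere. Thus
$\|G'\pm P'\|\le(1-2\delta)+2\delta=1$ almost everywhere in the ball
$\|x-x_0\|<r$, while $\|G'\pm P'\|=\|P'\|\le1$ almost everywhere outside it.
So $G+P$ and $G-P$ are nonexpansive. The mapping $T:=\tfrac12(\Id+P+G)$ satisfies
$2T-\Id=G+P$, $2(T-P)-\Id=G-P$ and $T'(x_0)=M$, as required.
\end{proof}

Both examples below use the matrices
\[
A_0:=\diag\big(\tfrac13,0\big),\qquad
B_0:=\diag\big(\tfrac23,\tfrac12\big),\qquad
M_0:=\frac1{12}\begin{pmatrix}11&-3\\3&11\end{pmatrix}.
\]
The matrix $\left(\begin{smallmatrix}a&-s\\s&b\end{smallmatrix}\right)$ has norm
$\tfrac12\big(\sqrt{(a+b)^2+4s^2}+|a-b|\big)$. Consequently,
\begin{subequations}
\label{e:norms}
\begin{align}
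\|2M_0-\Id\|
&=\tfrac16\left\|\left(\begin{smallmatrix}5&-3\\3&5\end{smallmatrix}\right)\right\|
=\tfrac16\sqrt{34}<1,\\
\|2(M_0-B_0)-\Id\|
&=\tfrac16\left\|\left(\begin{smallmatrix}-3&-3\\3&-1\end{smallmatrix}\right)\right\|
=\tfrac16\big(\sqrt{13}+1\big)<1,\\
\|2(M_0-A_0)-\Id\|
&=\tfrac16\left\|\left(\begin{smallmatrix}1&-3\\3&5\end{smallmatrix}\right)\right\|
=\tfrac16\big(\sqrt{18}+2\big)>1.\label{e:bad}
\end{align}
\end{subequations}

\begin{example}
\label{ex:two}
{\rm\textbf{(a projector followed by a proximal mapping)}}
If $\dim X\ge2$, then there are $C$, $P\in\Pm$ and $T\in\Fm$ with
$\pj{C}\preceq P\preceq T$ and $\pj{C}\not\preceq T$.
\end{example}
\begin{proof}
First let $X=\RR^2$, let $C$ be the closed unit disc, and put
$P:=\tfrac12(\Id+\pj{C})\in\Pm$. Then $P-\pj{C}=\tfrac12\cp{C}\in\Fm$.
At $x_0:=(0,3)$ we have $\pj{C}'(x_0)=A_0$ and $P'(x_0)=B_0$. By \eqref{e:norms}
and Lemma~\ref{l:perturb}, there is $T\in\Fm$ with $P\preceq T$ and
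$T'(x_0)=M_0$. By \eqref{e:bad}, $T-\pj{C}\notin\Fm$.

In general, carry out this construction in a two-dimensional subspace $Y$, and
replace each mapping $F\colon Y\to Y$ by $F\pj{Y}\colon X\to X$. This operation
is linear in $F$ and preserves projectors and proximal mappings. Moreover,
$F\pj{Y}\in\Fm$ if and only if $F\in\mathcal F(Y)$.
\end{proof}

\begin{example}
\label{ex:three}
{\rm\textbf{(two projectors)}}
If $\dim X\ge3$, then there are $C$, $D$ and $T\in\Fm$ with
$\pj{C}\preceq\pj{D}\preceq T$ and $\pj{C}\not\preceq T$.
\end{example}
\begin{proof}
As in the previous proof, we may assume that $X=\RR^3$. Let
\[
C:=\{(\xi_1,\xi_2,0)\mid\xi_1^2+\xi_2^2\le1\}
\quad\text{and}\quad
D:=\{x\mid d_C(x)\le1\}.
\]
Then
\begin{equation}
\label{e:parallel}
\pj{D}x=\pj{C}x+\frac{\cp{C}x}{\max\{1,\|\cp{C}x\|\}}.
\end{equation}
Hence $\pj{C}\pj{D}=\pj{C}$ by \eqref{e:normal}, and $\pj{C}\preceq\pj{D}$ by
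Theorem~\ref{t:proj}. Near $x_0:=(3,0,0)$, we have
$\pj{C}x=(\xi_1,\xi_2,0)/\sqrt{\xi_1^2+\xi_2^2}$. Thus
$\pj{C}'(x_0)=\diag(0,\tfrac13,0)=\diag(0,A_0)$ and $\cp{C}x_0=(2,0,0)$.
By \eqref{e:parallel}, $\pj{D}$ is smooth near $x_0$, with
\[
\pj{D}'(x_0)=\diag\big(0,\tfrac13,0\big)
+\tfrac12\diag(0,1,1)\diag\big(1,\tfrac23,1\big)=\diag(0,B_0).
\]
By \eqref{e:norms}, Lemma~\ref{l:perturb} applies to $P=\pj{D}$ and
$M=\diag(\tfrac12,M_0)$. The resulting $T$ satisfies $T-\pj{C}\notin\Fm$ by
\eqref{e:bad}.
\end{proof}

Example~\ref{ex:three} has no counterpart in the plane.

\begin{lemma}
\label{l:plane}
Let $X=\RR^2$, and let $S,T\in\Fm$ satisfy $S\preceq\pj{D}\preceq T$.
Then $S\preceq T$.
\end{lemma}
\begin{proof}
Almost every $x$ lies off the boundary of $D$ and is a point where $A:=S'(x)$,
$B:=\pj{D}'(x)$ and $M:=T'(x)$ exist. Fix such an $x$. The matrices $A$, $B$,
$M$, $B-A$ and $M-B$ are firmly nonexpansive, and it suffices to show that
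$M-A$ is too.

If $x$ is interior to $D$, then $B=\Id$. Both $M-\Id$ and $\Id-M$ are firmly
nonexpansive, which forces $M=\Id$. Thus $M-A=B-A\in\Fm$.

If $x\notin D$, put $u:=\cp{D}x\ne0$. By \eqref{e:normal} and $S=S\pj{D}$, we have
$Bu=Au=0$. A monotone matrix $L$ with $Lu=0$ also has $L^*u=0$, since $L+L^*$ is
positive semidefinite and $\scal{u}{(L+L^*)u}=0$. Therefore $A=\alpha\Pi$ and
$B=\beta\Pi$, where $\Pi$ is the projector onto the line $\{u\}^\perp$ and
$0\le\alpha\le\beta$. So $A=\lambda B$ for some $\lambda\in[0,1]$, and
$M-A=(1-\lambda)M+\lambda(M-B)\in\Fm$.
\end{proof}

Let $\Cm$, $\Qm$ and $\Km$ be the sets of projectors, of co-projectors, and of
projectors onto closed convex cones, respectively. A \emph{pattern} is a tuple
$(\cA_1,\ldots,\cA_n)$, with $n\ge3$, whose entries are taken from
\[
\Km,\quad\Cm,\quad\Qm,\quad\Pm,\quad\Fm.
\]
We call it \emph{transitive} if $T_1\preceq T_n$ for every chain
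$T_1\preceq\cdots\preceq T_n$ with $T_k\in\cA_k$ for all $k$.

\begin{theorem}
\label{t:sharp}
{\rm\textbf{(classification of transitive patterns)}}
For a pattern $(\cA_1,\ldots,\cA_n)$, consider the conditions
\begin{align}
&\cA_1\ne\Fm,\text{ or }\cA_i\in\{\Km,\Cm\}\text{ for some }i;
\tag{L$'$}\label{Lp}\\
&\cA_n\ne\Fm,\text{ or }\cA_j\in\{\Km,\Qm\}\text{ for some }j.
\tag{U$'$}\label{Up}
\end{align}
\begin{enumerate}
\item
If $\dim X\ge3$, the pattern is transitive if and only if \eqref{Lp} and
\eqref{Up} both hold.
\item
If $\dim X=2$, the pattern is transitive if and only if \eqref{Lp} and
\eqref{Up} both hold, or $\cA_{n-1}=\Cm$, or $\cA_2=\Qm$.
\item
If $\dim X\le1$, every pattern is transitive.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\dim X\le1$, then $\Fm=\Pm$ by Fact~\ref{f:prox}, and Theorem~\ref{t:main}
applies to every chain. Let $\dim X\ge2$. The substitution
\begin{equation}
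\label{e:dual}
(T_1,\ldots,T_n)\mapsto(\Id-T_n,\ldots,\Id-T_1)
\end{equation}
preserves chains and the difference of their endpoints. It interchanges $\Cm$
with $\Qm$ and preserves the other three classes. Hence it interchanges
\eqref{Lp} with \eqref{Up}, and the condition $\cA_{n-1}=\Cm$ with $\cA_2=\Qm$.

\emph{Sufficiency.} If \eqref{Lp} and \eqref{Up} hold, use Theorem~\ref{t:main}.
If $\dim X=2$ and $\cA_{n-1}=\Cm$, then $T_1\preceq T_{n-1}$ by
Theorem~\ref{t:proj}, and so $T_1\preceq T_n$ by Lemma~\ref{l:plane}.
The case $\cA_2=\Qm$ follows by \eqref{e:dual}.

\emph{Necessity.} Suppose that the stated condition fails. By \eqref{e:dual}, we
may assume that \eqref{Up} fails. Then $\cA_n=\Fm$, and every $\cA_k$ contains
$\Cm$. If $\dim X\ge3$, the chain $(\pj{C},\ldots,\pj{C},\pj{D},T)$ from
Example~\ref{ex:three} shows that the pattern is not transitive. If $\dim X=2$,
then also $\cA_{n-1}\ne\Cm$, so $\cA_{n-1}\supseteq\Pm$. In this case use the
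chain $(\pj{C},\ldots,\pj{C},P,T)$ from Example~\ref{ex:two}.
\end{proof}

One might instead try to strengthen \cite[Theorem~3.6]{BBW} by replacing $\Pm$
with a single larger class. Under natural invariance assumptions, this is
impossible.

\begin{proposition}
Let $X=\RR^d$. Let $\cS\subseteq\Fm$ be convex and closed under pointwise limits,
with $0,\Id\in\cS$. Suppose that
$x\mapsto\lambda^{-1}U^*\big(T(a+\lambda Ux)-Ta\big)$ belongs to $\cS$ whenever
$T\in\cS$, $a\in X$, $\lambda>0$ and $U$ is orthogonal. Then $\preceq$ is
transitive on $\cS$ if and only if $\cS\subseteq\Pm$.
\end{proposition}
\begin{proof}
Sufficiency is \cite[Theorem~3.6]{BBW}. Now let $T\in\cS\setminus\Pm$.
By Fact~\ref{f:prox}, $T$ is not a gradient. Mollification and Poincar\'e's lemma
show that $A:=T'(a)$ exists and is not symmetric for some $a$. Letting
$\lambda\to0^+$, we get $A\in\cS$.

Put $K:=A-A^*\ne0$. Let $B\in\cS$ be the Haar average of $U^*AU$ over the compact
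group of orthogonal matrices $U$ commuting with $K$. Then $B-B^*=K$. Moreover,
$B$ commutes with every $e^{tK}$, and hence with $K$. So $B$ is a real normal
matrix. It is therefore orthogonally similar to $B^*$, and $B^*\in\cS$.

Take $0<\varepsilon<\min\{\tfrac12,\tfrac14\|K\|^2\}$. The mappings $\tfrac12B^*$
and $\tfrac12B+\varepsilon\Id$ lie in $\cS$, and their difference is
$L:=\tfrac12K+\varepsilon\Id$. For an integer $m\ge1$, we have $L/m\in\Fm$ if and
only if $\tfrac14\|K\|^2+\varepsilon^2\le m\varepsilon$. This fails for $m=1$ and
holds for large $m$. For such $m$, the mappings $\tfrac12B^*+(k/m)L$, where
$0\le k\le m$, form a chain in $\cS$ that violates transitivity.
\end{proof}

\section{Zarantonello's order for convex sets}
\label{s:Z}

Theorem~\ref{t:proj} removes the assumption in \cite[Lemma~5.3]{BBW} that the sets
are cones.

\begin{corollary}
\label{c:Z}
{\rm\textbf{(compatibility for arbitrary convex sets)}}
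We have
\begin{equation}
\pj{C}\pj{D}=\pj{C}
\;\Leftrightarrow\;\pj{C}\preceq\pj{D}
\;\Leftrightarrow\;d_C^2-d_D^2\text{ is convex}.
\end{equation}
In this case $D=C+E$, where $E$ is the closed convex hull of
$\ran(\pj{D}-\pj{C})$.
\end{corollary}
\begin{proof}
The gradient of $\tfrac12(d_C^2-d_D^2)$ is $\pj{D}-\pj{C}$, so the equivalences
follow from Theorem~\ref{t:proj} with $T=\pj{C}$. By \eqref{e:iv},
$C+\ran(\pj{D}-\pj{C})\subseteq D$. As $D$ is closed and convex, we get
$C+E\subseteq D$. Conversely, each $d\in D$ equals
$\pj{C}d+(\pj{D}-\pj{C})d\in C+E$.
\end{proof}

The last assertion, like the inclusion in \eqref{e:iv}, is akin to Blaschke's
rolling theorem and to the classical criteria for Minkowski summands of convex
bodies; see \cite[Section~3.2]{Schneider}.

\begin{remark}
Projectors are the only mappings $R\in\Fm$ such that
$T\preceq R\Leftrightarrow TR=T$ for every $T\in\Fm$. Indeed, the choice $T=R$
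gives $R^2=R$. Then $D:=\ran R$ is the fixed point set of $R$, which is closed and
convex. Firm nonexpansiveness yields $\scal{x-Rx}{d-Rx}\le0$ for all $x\in X$ and
$d\in D$, so $R=\pj{D}$.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{BH}
J.-B.~Baillon and G.~Haddad,
Quelques propri\'et\'es des op\'erateurs angle-born\'es et $n$-cycliquement
monotones, \emph{Israel J. Math.} 26 (1977), 137--150.

\bibitem{BBW}
S.~Bartz, H.H.~Bauschke, and X.~Wang,
The resolvent order: a unification of the orders by Zarantonello, by Loewner,
and by Moreau, arXiv:1606.08809. Numbering refers to the version of June 2016.

\bibitem{BBuiW}
H.H.~Bauschke, M.N.~Bui, and X.~Wang,
On sums and convex combinations of projectors onto convex sets,
arXiv:1802.02287 (2018).

\bibitem{BC}
H.H.~Bauschke and P.L.~Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
second edition, Springer, 2017.

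\bibitem{BCD}
T.~Boulmezaoud, P.~Cieutat, and A.~Daniilidis,
Gradient flows, second-order gradient systems and convexity,
\emph{SIAM J. Optim.} 28 (2018), 2049--2066.

\bibitem{BuiC}
M.N.~B\`ui and P.L.~Combettes,
Bregman forward-backward operator splitting, arXiv:1908.03878 (2019).

\bibitem{CST}
M.B.~Cohen, A.~Sidford, and K.~Tian,
Relative Lipschitzness in extragradient methods and a direct recipe for
acceleration, \emph{Proceedings of ITCS 2021}.

\bibitem{Comb}
P.L.~Combettes,
Monotone operator theory in convex optimization,
\emph{Math. Program.} 170 (2018), 177--206.

\bibitem{EG}
L.C.~Evans and R.F.~Gariepy,
\emph{Measure Theory and Fine Properties of Functions}, CRC Press, 1992.

\bibitem{Minty}
G.J.~Minty,
Monotone (nonlinear) operators in Hilbert space,
\emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Moreau}
J.-J.~Moreau,
Proximit\'e et dualit\'e dans un espace hilbertien,
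\emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{PSV}
P.~P\'erez-Aros, D.~Salas, and E.~Vilches,
Determination of convex functions via subgradients of minimal norm,
\emph{Math. Program.} 190 (2021), 561--583.

\bibitem{Schneider}
R.~Schneider,
\emph{Convex Bodies: The Brunn--Minkowski Theory}, second edition,
Cambridge University Press, 2014.

\bibitem{Vilches}
E.~Vilches,
Proximal determination of convex functions, arXiv:2007.03798 (2020).

\bibitem{Zara}
E.H.~Zarantonello,
Projections on convex sets in Hilbert space and spectral theory, Parts I and II,
in \emph{Contributions to Nonlinear Functional Analysis},
Academic Press, 1971, 237--424.

\end{thebibliography}

\end{document}
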